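# The Price of Local Updates in Push-Pull Federated Learning Is Exactly a Fourth Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Li and Yang proved that the push-pull algorithm FOCUS converges exactly and linearly under arbitrary client participation and multiple local updates. We determine how far this guarantee can be improved in its dependence on the local updates. Let $\delta$ be the total local step length in units of $1/L$, and let each of $N$ clients participate with probability $p$. Once $\delta^4$ exceeds a constant multiple of the fraction of clients in a cohort, the largest stable server learning rate is $\Theta(p/(NL\delta^4))$. The lower bound is an explicit strongly convex example in the plane, on which FOCUS diverges in mean square from every non-optimal starting point, even under uniform sampling. No such example exists with quadratic losses or in dimension one. With one uniformly random client per round, $\tau\le c_0N^2$ local updates and condition number $\kappa$, optimally tuned FOCUS needs $\Theta\big((N+\kappa\max\{1,\tau^{4/5}N^{-3/5}\})\log(1/\epsilon)\big)$ rounds. The same example shows that one extra local step destabilizes MIFA.

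## 1 Introduction

In Federated Learning (FL), a server and $N$ intermittently available clients minimize
$$F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$
Uneven participation and local updates both bias FedAvg. FOCUS [1] removes both biases at a constant learning rate $\eta$. For $L$-smooth, $\mu$-strongly convex losses, Theorem 1 of [1] gives the contraction factor $1-\eta\mu N/2$ when
$$\eta\le\min\Big\{\frac{\mu}{9NL^2},\ \frac{1}{3L(\tau-1)},\ \frac{q_{\min}^{3/2}}{8L\sqrt N}\Big\}.\tag{1}$$
Here $\tau$ is the number of local updates and $q_{\min}$ is the smallest expected averaging weight of a client.

The number $\tau$ enters (1) only through the usual cap on the total local step length. This suggests that local updates are harmless below the cap.

> **Question:** *How large a learning rate can FOCUS tolerate with $\tau$ local updates, and what is the best rate it can then achieve?*

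We answer this question with matching bounds. Stored gradients make the server behave like a weakly damped oscillator. Local updates add a small rotational force, which can overcome the damping far below the cap.

Our contributions are as follows.

- We prove linear convergence under arbitrary participation, with a learning-rate condition in which the local step length appears to the **fourth power** (Theorem 1).
- We construct an example showing that this condition is **necessary up to a constant**, for every participation law with equal marginals, whenever the fourth-power term dominates (Theorem 2).
- We deduce the round complexity of FOCUS, optimized over all constant learning rates. Beyond an explicit threshold it grows as $\tau^{4/5}$ (Theorem 3).
- We extend the counterexample to MIFA, where $\tau=2$ suffices (Corollary 1).

| Result | Losses | Local updates | Rounds / $\log(1/\epsilon)$ |
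|---|---|---|---|
| SAG [2] | general | $\tau=1$ | $O(N+\kappa)$ |
| FOCUS [1] | general | $\tau\le N^2$ | $O(N\kappa+\kappa^2)$ |
| Theorem 1 | quadratic | any | $O(N+\kappa+\kappa\tau/N)$ |
| Theorem 3 | general | $\tau\le N^{3/4}$ | $\Theta(N+\kappa)$ |
| Theorem 3 | general | $N^{3/4}\le\tau\le c_0N^2$ | $\Theta(N+\kappa\,\tau^{4/5}N^{-3/5})$ |

*Table 1: Strongly convex complexity with one uniformly random client per round. Here $\kappa=L/\mu$, and both $N$ and $\kappa$ exceed absolute constants.*

## 2 Related Work

With $\tau=1$, FOCUS is the stochastic average gradient method (SAG), whose $O(N+\kappa)$ rate under uniform sampling is due to Schmidt, Le Roux and Bach [2]. Other analyses of SAG control the delays of the stored gradients [3, 4]. MIFA [5] and FedSUM [6] combine stored gradients with local updates and come with upper bounds. Lower bounds involving local updates are known for FedAvg [7] and SCAFFOLD [8]. We know of none for the dependence of FOCUS on $\tau$.

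Two earlier observations are closest to our mechanism. Charles and Rush [9] showed that local gradient steps can produce a vector field that is not a gradient. Morin and Giselsson [10] analyzed SAG on general cocoercive operators with a step smaller by a factor of order $N$, and gave numerical evidence from rotations that this reduction is needed. We show that FOCUS generates such a rotation from convex losses, and we determine its strength and its effect on the rate.

Several ingredients are classical. Expanding gradient descent around a modified loss is backward error analysis; see [11]. Instability caused by rotational forces is well known in mechanics [12]. Our convergence proof combines a heavy-ball energy, the Moreau envelope, and stored lower models as in MISO [13].

## 3 Stored Gradients, Local Horizon, and Arbitrary Client Participation

The local tracking variable in Algorithm 1 of [1] telescopes to the current gradient minus the stored gradient $g_i$. A participating client therefore computes
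$$z_0=x,\qquad z_{t+1}=z_t-\lambda\big(\nabla f_i(z_t)-g_i\big),\qquad \Phi_i(x,g_i):=\nabla f_i(z_{\tau-1}).\tag{2}$$
Starting from $g_i^0=0$, round $r$ with participating set $S_r$ is
$$\boxed{\;g_i^{r+1}=\begin{cases}\Phi_i(x_r,g_i^r)&i\in S_r\\ g_i^r&i\notin S_r\end{cases},\qquad y_{r+1}=\sum_{i=1}^N g_i^{r+1},\qquad x_{r+1}=x_r-\eta\,y_{r+1}.\;}\tag{3}$$
The published algorithm has $\lambda=\eta$. We also allow a separate local rate $\lambda$, as is common in FL. The **local horizon** is
$$\delta:=L\lambda(\tau-1).$$
The cap in (1) is $\delta\le1/3$.

### 3.1 Participation Model

**Assumption 1 (Arbitrary Client Participation).** The sets $S_r$ are independent copies of a random set $S$ with $p_i=\mathbb P(i\in S)>0$. Clients may be arbitrarily correlated within a round.

Put $p=\min_ip_i$ and $b=\max_i\mathbb E[\,|S|\mid i\in S\,]$. By Cauchy–Schwarz, for any fixed vectors $v_i$,
$$\mathbb E\Big\|\sum_{i\in S}v_i\Big\|^2\le b\sum_ip_i\|v_i\|^2.\tag{4}$$
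Taking all $v_i$ equal shows that $p\le b/N$. Under uniform sampling, $b$ is the cohort size and $p=b/N$.

## 4 From Interpretation to Counterexample: Local Updates Exert a Torque

### 4.1 FOCUS as a Damped Oscillator

This subsection is a heuristic guide, and no proof depends on it. Suppose that $p_i\equiv p$ and that the curvature is of order $L$. Ignoring sampling noise, (3) is an oscillator with frequency $\omega\approx\sqrt{\eta NLp}$ and friction $p$. Its restoring force is the average of the $\Phi_i$.

The first-order effect of the local updates on $\Phi_i$ is a gradient field, which does no net work over an orbit. The second-order effect contains $(\nabla^2f_i)^2\nabla f_i$, which is generally not a gradient. It can feed energy into the orbit at rate $\omega\delta^2$. Instability should therefore begin at $\omega\delta^2\approx p$, that is, at $\eta NL\delta^4\approx p$.

### 4.2 The Example

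On $\mathbb R^2$, define $f(0)=0$ and
$$f(x)=\frac12\|x\|^2-\frac{x_1^3x_2}{8\|x\|^2}.\tag{5}$$
For $j=0,\dots,7$, let $f^{(j)}$ be $f$ rotated by $\pi j/8$, and give it to $\lfloor N/8\rfloor$ clients. The remaining clients receive $f^{(8)}=\frac12\|x\|^2$. We call $j$ the *type* of a client.

Every loss is $\frac12$-strongly convex and $\frac32$-smooth, with minimizer $0$. The global objective is exactly $\frac12\|x\|^2$. Appendix C.2 verifies these facts.

## 5 Performance Analysis

All proofs are in the appendix.

**Assumption 2 (Smoothness and Convexity).** Each $f_i$ is convex and $L$-smooth, and attains its minimum.

**Assumption 3 (Strong Convexity).** $F$ is $\mu$-strongly convex, with minimizer $x^\star$.

**Theorem 1 (Convergence).** *Under Assumptions 1–3, let $\delta\le1/3$. Then*
$$\mathbb E\|x_r-x^\star\|^2\le\frac{48\eta V_0}{p^2}\Big(1-\min\Big\{\frac p{18},\frac{\eta\mu N}2\Big\}\Big)^r,$$
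*where $V_0$ is the initial value of the Lyapunov function (7), in each of the following cases.*

- ***General losses:*** $\ \eta\le\dfrac{p}{L(8b+256N\delta^4)}$.
- ***Quadratic losses, or $d=1$:*** $\ \eta\le\dfrac p{8bL}$.

**Theorem 2 (Divergence).** *There are absolute constants $C_0,\kappa_0>4$ with the following property. Let Assumption 1 hold with $p_i\equiv p$, and suppose that*
$$\delta\le\frac13,\qquad \delta^4\ge C_0\frac bN,\qquad\eta\ge\frac{C_0\,p}{NL\delta^4}.$$
*Then there are $L$-smooth, $(L/\kappa_0)$-strongly convex losses on $\mathbb R^2$ with common minimizer $0$ such that, for every $x_0\ne0$,*
$$\limsup_{r\to\infty}\big(\mathbb E\|x_r\|^2\big)^{1/r}>1.$$

We now turn to the published algorithm, with $\lambda=\eta$. For a given run, put
$$\rho=\limsup_{r\to\infty}\big(\mathbb E\|x_r-x^\star\|^2\big)^{1/r}.$$
Fix the participation law and $\tau$. Let $\mathcal T(\eta)$ be the supremum of $1/(1-\rho)$ over all starting points and all losses satisfying Assumptions 2–3, with value $\infty$ if some $\rho\ge1$. Set $\mathcal T^\star=\inf_{\eta>0}\mathcal T(\eta)$. Thus $\mathcal T^\star$ measures the coefficient of $\log(1/\epsilon)$ in the best worst-case round complexity.

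**Theorem 3 (Round Complexity).** *Let $\zeta=(\tau-1)p/N$. There are absolute constants $c,c_0>0$ such that the following hold for $\kappa\ge\kappa_0$.*

- ***(a) Every law and every $\tau$:***
$$\mathcal T^\star\le\frac{18}p\Big(1+\kappa\Big(\frac bN+\zeta^{4/5}+\zeta\Big)\Big).$$
- ***(b) Every law with $p_i\equiv p\ge1/N$:*** *if $(b/N)^{5/4}\le\zeta\le c_0$, then (a) is tight, that is,*
$$\mathcal T^\star\ge\frac cp\big(1+\kappa\,\zeta^{4/5}\big).$$
- ***(c) One uniformly random client per round:*** *for all $\tau\le1+c_0N^2$,*
$$\mathcal T^\star=\Theta\Big(N+\kappa\max\big\{1,(\tau-1)^{4/5}N^{-3/5}\big\}\Big).$$

**Remark.** With one uniformly random client per round, $q_{\min}=1/N$, so the last condition in (1) is $\eta\le1/(8LN^2)$. Theorem 1 enlarges this by a factor of order $N$ when $\delta\le N^{-1/4}$, and it removes the first condition in (1). At $\delta=1/3$, which (1) permits, Theorem 2 gives divergence at $\eta=81C_0/(LN^2)$ for large $N$. Hence the last condition in (1) is sharp in order if it must cover the whole permitted range of $\tau$.

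### 5.1 Why Do Quadratic Benchmarks Miss the Instability?

For quadratic losses, and for all losses in dimension one, the vector uploaded by a client is exactly the gradient of a convex function of the server model (Lemma 1). The fourth-power term then disappears. Ridge regression, used for validation in [1], therefore cannot exhibit the effect.

The difference can be large. Take one uniformly random client per round and the local rate $\lambda=1/(3L(\tau-1))$, for any $\tau\ge2$. Quadratics then tolerate a server rate of order $1/(NL)$, whereas general strongly convex losses require order $1/(N^2L)$.

### 5.2 Extension to MIFA

Consider MIFA [5] with exact gradients, a constant rate $\lambda$ and zero initial memory. It is the recursion (3) with $\eta=\lambda\tau/N$ and
$$\Phi_i=\frac1\tau\sum_{t=0}^{\tau-1}\nabla f_i(z_t),$$
where the $z_t$ are plain local gradient steps from $x$. Under uniform sampling with $\tau=1$, Theorem 1 gives convergence for $\lambda\le1/(8L)$, however small $p$ is.

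**Corollary 1.** *Under uniform sampling, let $\tau\ge2$ and $(C_0p)^{1/5}\le L\lambda(\tau-1)\le1/3$. Then the conclusion of Theorem 2 holds for MIFA.*

## 6 Conclusion

Local updates leave the fixed point of FOCUS unchanged but shrink its stability region. The loss is governed by the fourth power of the local horizon. For the published algorithm, it produces a round complexity growing as $\tau^{4/5}$.

**Limitations.** The lower-bound constants are very large and have not been optimized. Divergence is proved in mean square, the criterion used in [1], and we make no almost-sure claim. The Hessian of (5) is discontinuous at the minimizer, which the assumptions of [1] allow. Theorems 2 and 3(b) use individually strongly convex losses, but the small-$\tau$ lower bound in Theorem 3(c) uses the wider class of Assumptions 2–3.

**Future Works.** The exact order for $\zeta>c_0$ remains open. So do a matching lower bound for each law with unequal marginals and the extension to stochastic gradients.

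# Appendix

## A Conventions and Notations

We write $n=\tau-1$ and $\theta=\lambda n$, so $\delta=L\theta$. The symbol $\mathbb E_r$ denotes expectation given $S_0,\dots,S_{r-1}$. We set $x_{-1}=x_0$ and $y_0=0$, so that $x_{r-1}-x_r=\eta y_r$ for all $r\ge0$. The uploaded vector is $\Delta_i=\Phi_i-g_i$.

Each iterate takes finitely many values, so all its moments are finite. The letter $C$ and the notation $O(\cdot)$ denote absolute constants.

## B Proof of the Convergence of FOCUS

### B.1 Useful Observations

Every stored vector $g$ of client $i$ is a gradient of $f_i$, including the initial zero. Let $\ell_i(\cdot,g)$ be the tangent plane of $f_i$ with slope $g$, and put
$$D_i(x,g)=f_i(x)-\ell_i(x,g)\ge0,\qquad u_i=\nabla f_i(x)-g .$$
Since $D_i(\cdot,g)$ is nonnegative and $L$-smooth, $\|u_i\|^2\le2LD_i(x,g)$.

**Lemma 1 (Local Updates Are Almost a Gradient).** *Let $\delta\le1/3$. Then $\|z_t-x\|\le\theta\|u_i\|$ for $t\le n$, and*
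$$\|\Delta_i\|\le\|u_i\|,\qquad D_i(x,\Phi_i)\le\delta^2D_i(x,g).$$
*There is also a function $\Psi_i(x,g)$, convex and differentiable in $x$, with*
$$\tfrac23D_i\le\Psi_i\le D_i,\qquad\|\Delta_i-\nabla\Psi_i\|\le\chi\|u_i\|.$$
*Here $\chi=2\delta^2$ in general, and $\chi=0$ if $f_i$ is quadratic or $d=1$.*

*Proof.* Drop the index $i$. If $n=0$, take $\Psi=D$.

Otherwise, (2) is gradient descent on the convex function $D(\cdot,g)$ with step at most $1/L$, so its gradient norms do not increase. This gives the bounds on $z_t-x$ and $\Delta$. By smoothness,
$$D(x,\Phi)\le\tfrac L2\|x-z_n\|^2\le\delta^2D(x,g).$$

In general, take the Moreau envelope
$$\Psi(x,g)=\min_z\Big\{D(z,g)+\frac{\|z-x\|^2}{2\theta}\Big\},$$
with minimizer $\hat z$. Convexity gives $D\ge\Psi\ge D-\frac\theta2\|u\|^2\ge(1-\delta)D$.

We have $\nabla\Psi(x)=\nabla D(\hat z)$ and $\hat z=x-\theta\nabla D(\hat z)$. Monotonicity of $\nabla D$ gives $\|\nabla D(\hat z)\|\le\|u\|$. Hence $\nabla D(\hat z)$ and all the $\nabla D(z_t)$ lie within $\delta\|u\|$ of $u$. It follows that both $\hat z$ and $z_n$ lie within $\theta\delta\|u\|$ of $x-\theta u$. Therefore
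$$\|\Delta-\nabla\Psi\|\le L\|z_n-\hat z\|\le2\delta^2\|u\|.$$

For the two special cases, write $g=\nabla f(\bar z)$. If $f$ is quadratic with Hessian $H$, then $\Delta=(I-\lambda H)^nH(x-\bar z)$. Take $\Psi=\frac12\langle x-\bar z,\Delta\rangle$ and use $(1-\lambda L)^n\ge1-\delta$.

If $d=1$, each local step is a nondecreasing map, so $\Delta$ is continuous and nondecreasing in $x$. Each step multiplies $D'$ by a number in $[1-\lambda L,1]$. Thus $\Psi=\int_{\bar z}^x\Delta$ has the required properties. ∎

### B.2 Energy Lemma

Let $G=N(F-F(x^\star))$, and define
$$K_r=\eta\|y_r\|^2,\qquad U_r=\sum_ip_i\Psi_i(x_{r-1},g_i^r),\qquad W_r=\sum_ip_i\Psi_i(x_r,g_i^r),$$
$$\mathcal D_r=\sum_ip_i^2D_i(x_r,g_i^r),\qquad M_r=\sum_i\ell_i(x_{r-1},g_i^r)-NF(x^\star),\qquad R_r=\frac{\|x_{r-1}-x^\star\|^2}{2\eta}.$$
Lemma 1 implies
$$G(x_{r-1})-\frac3{2p}U_r\le M_r\le G(x_{r-1}).\tag{6}$$

**Lemma 2.** *Under the conditions of Theorem 1,*
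$$\begin{aligned}
\tfrac12\mathbb E_rK_{r+1}&\le(\tfrac12+\tfrac p{16})K_r+U_r-W_r+\tfrac14\mathcal D_r,\\
(1+\tfrac p8)\,\mathbb E_rU_{r+1}&\le W_r-\tfrac38\mathcal D_r,\\
\mathbb E_rM_{r+1}&\le M_r-K_r+\mathcal D_r/p,\\
R_{r+1}&\le R_r-M_r+\tfrac12K_r.
\end{aligned}$$

*Proof.* Client quantities without arguments are evaluated at $(x_r,g_i^r)$. In both cases of the theorem, $\eta bL\le p/8$ and $4\chi^2\eta NL\le p/16$.

For the first inequality, expand the square:
$$\tfrac12\mathbb E_rK_{r+1}=\tfrac12K_r+\sum_ip_i\langle\Delta_i,x_{r-1}-x_r\rangle+\tfrac\eta2\,\mathbb E_r\Big\|\sum_{i\in S_r}\Delta_i\Big\|^2 .$$
By (4), the last term is at most $\eta bL\mathcal D_r/p\le\mathcal D_r/8$. With $\nabla\Psi_i$ in place of $\Delta_i$, convexity bounds the middle term by $U_r-W_r$. This replacement costs at most
$$\eta\chi\|y_r\|\sum_ip_i\|u_i\|\le\chi\sqrt{2\eta NL\,K_r\mathcal D_r}\le\tfrac18\mathcal D_r+4\chi^2\eta NL\,K_r .$$

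For the second inequality, Lemma 1 gives
$$\mathbb E_rU_{r+1}\le\sum_ip_i\big[(1-p_i)\Psi_i+p_i\delta^2D_i\big]\le W_r-\tfrac12\mathcal D_r .$$
Combine this with $\frac p8W_r\le\frac18\mathcal D_r$.

For the third, moving from $x_{r-1}$ to $x_r$ lowers $\sum_i\ell_i(\cdot,g_i^r)$ by exactly $K_r$. Refreshing client $i$ then raises its tangent plane at $x_r$ by at most $D_i$.

For the fourth, $R_{r+1}=R_r-\langle y_r,x_{r-1}-x^\star\rangle+\frac12K_r$. The inner product is at least $M_r$, because $\ell_i(x^\star,g_i^r)\le f_i(x^\star)$. ∎

### B.3 Proof of Theorem 1

Define
$$V_r=\tfrac12K_r+(1+\tfrac p8)U_r+\tfrac p8M_r+\tfrac{p^2}{24}R_r.\tag{7}$$
Add the inequalities of Lemma 2 with weights $1,1,p/8,p^2/24$. The terms $W_r$ and $\mathcal D_r$ cancel. Using (6), we obtain
$$\mathbb E_rV_{r+1}\le V_r-\tfrac p{24}K_r-\tfrac p{16}U_r-\tfrac{p^2}{24}G(x_{r-1}).$$
Strong convexity gives $R_r\le G(x_{r-1})/(\eta\mu N)$. Together with (6), this yields
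$$\tfrac{p^2}{24}R_r\le V_r\le\tfrac12K_r+\tfrac98U_r+\Big(\frac p8+\frac{p^2}{24\eta\mu N}\Big)G(x_{r-1}).$$
Comparing coefficients gives $\mathbb E_rV_{r+1}\le(1-\min\{p/18,\eta\mu N/2\})V_r$. Iterate, and use $\|x_r-x^\star\|^2\le48\eta V_{r+1}/p^2$. ∎

## C Proof of the Divergence of FOCUS

### C.1 Identical Quadratics

**Lemma 3.** *Let $p_i\equiv p$, $f_i=\frac h2\|x\|^2$ with $h>0$, and $x_0\ne0$. Put $s=p(1-\lambda h)^n$ and $\sigma=\eta Nh$. Then $\rho\ge1-\min\{s,4\sigma\}$. If $s\sigma>4$, then $\rho>1$.*

*Proof.* The means satisfy
$$\mathbb Ex_{r+1}=(2-s-s\sigma)\,\mathbb Ex_r-(1-s)\,\mathbb Ex_{r-1},\qquad x_{-1}=x_0.\tag{8}$$
If $s=0$, they are constant, and $\rho\ge1$.

Otherwise, $1$ is not a root of the characteristic polynomial $P(z)=(z-1)(z-1+s)+s\sigma z$. So $(1,1)$ is a cyclic vector of the companion matrix. By Jensen's inequality, $\rho$ is at least the largest squared modulus of a root.

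The product of the roots is $1-s$, so $\rho\ge1-s$. If $4\sigma<s$, then $P(1-2\sigma)\le0<P(1)$, which gives $\rho\ge1-4\sigma$. If $s\sigma>4$, the sum of the roots is less than $-2$. ∎

### C.2 Torque Lemma

From here through C.4 we use the losses of Section 4.2, with $N\ge8$ and $\theta\le1/6$.

In terms of the polar angle $\alpha$, (5) is $f=\frac12\|x\|^2w(\alpha)$, where
$$w=1-\tfrac1{16}\sin2\alpha-\tfrac1{32}\sin4\alpha .$$
For $x\ne0$, its Hessian in the radial and tangential frame is
$$H=\begin{pmatrix}w&w'/2\\w'/2&w+w''/2\end{pmatrix}.\tag{9}$$
The absolute row sums of $H-I$ are at most $13/32$. Since $f$ is $C^1$, it is $\frac12$-strongly convex and $\frac32$-smooth. Its gradient is odd, and equals $Hx$ by homogeneity.

For a trigonometric polynomial in $2\alpha$ of degree less than eight, the average over our eight rotations equals the average over the circle. In particular, $F=\frac12\|x\|^2$.

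Lemma 1 gives
$$\|\Phi_i(x,g)-\nabla f_i(x)\|\le C\theta(\|x\|+\|g\|).\tag{10}$$
Let $J$ be rotation by $\pi/2$, and put
$$\bar\Phi=\frac1N\sum_i\Phi_i(x,g_i),\qquad m^2=\frac1N\sum_i\|g_i\|^2,\qquad Y^j=\frac1N\sum_{i\text{ of type }j}g_i .$$

**Lemma 4 (Torque).** *With $c_*=2^{-15}$, for all $x,g_1,\dots,g_N$,*
$$\langle Jx,\bar\Phi\rangle\ge c_*\theta^2\|x\|^2-C\theta\|x\|\sum_{j=0}^8\|Y^j\|-C\theta^2\big(\theta\|x\|^2+\|x\|m+m^2\big).\tag{11}$$

*Proof.* The case $x=0$ is immediate. For $x\ne0$, fix a client and write $a=\nabla f_i(x)$, $H=\nabla^2f_i(x)$ and $u=a-g$. We claim that
$$\begin{aligned}\Phi_i={}&\nabla\Big[f_i-\tfrac\theta2\|a\|^2+\tfrac{\theta^2}2\langle a,Ha\rangle\Big]+\theta Hg-\tbinom{n+1}2\lambda^2H^2a\\&+O\Big(\theta^3\|x\|+\theta^2\|g\|+\theta^2\frac{\|g\|^2}{\|x\|}\Big).\end{aligned}\tag{12}$$
By homogeneity, we may assume $\|x\|=1$.

Suppose first that $\theta\|u\|>1/2$. Then $\theta\|g\|\ge1/4$. The difference $\Phi_i-a$ and all displayed corrections to $a$ are $O(\theta\|g\|)=O(\theta^2\|g\|^2)$, which proves (12).

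Suppose next that $\theta\|u\|\le1/2$. Then $\theta\|g\|\le1$, and every $z_t$ lies within $1/2$ of $x$. On that ball, the derivatives of $f_i$ up to order four are bounded. Substitute $z_t-x=-t\lambda u+O(\theta^2\|u\|)$ into the Taylor expansion of (2) and sum over $t$:
$$z_n-x=-\theta u+\tbinom n2\lambda^2Hu+O\big(\theta^3(\|u\|+\|u\|^2)\big).$$
Expanding $\nabla f_i(z_n)$ gives
$$\Phi_i=a-\theta Hu+\tbinom n2\lambda^2H^2u+\tfrac{\theta^2}2\nabla^3f_i[u,u]+O\big(\theta^3(\|u\|+\|u\|^3)\big).$$
The remainder is $O(\theta^3+\theta^2\|g\|^2)$. Replacing $u$ by $a$ in the second-order terms costs $O(\theta^2(\|g\|+\|g\|^2))$. Now (12) follows from the identities
$$\nabla\langle a,Ha\rangle=2H^2a+\nabla^3f_i[a,a],\qquad n^2-\tbinom n2=\tbinom{n+1}2 .$$

Take the inner product of (12) with $Jx$ and average over the eight rotations. The bracket in (12) is $\|x\|^2$ times a trigonometric polynomial in $2\alpha$ of degree at most six. Since $\langle Jx,\nabla\rangle=\partial_\alpha$, its contribution averages to zero.

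Next, $\langle Jx,H^2a\rangle=\|x\|^2(H^3)_{21}$, and (9) gives
$$(H^3)_{21}=\tfrac32w^2w'+\tfrac34ww'w''+\tfrac18w'(w'')^2+\tfrac18(w')^3 .$$
Let a bar denote the average over the circle. Integration by parts gives $\overline{w^2w'}=0$ and $\overline{ww'w''}=-\frac12\overline{(w')^3}$. From $w'=-\frac18(\cos2\alpha+\cos4\alpha)$, we compute
$$\overline{(w')^3}=-\tfrac34\cdot8^{-3},\qquad\overline{w'(w'')^2}=-3\cdot8^{-3}.$$
Consequently,
$$\overline{(H^3)_{21}}=\tfrac18\overline{w'(w'')^2}-\tfrac14\overline{(w')^3}=-\frac3{8192}.$$
For type 8, both the bracket and $H^2a$ contribute zero. At least half of the clients have the other types, and $\binom{n+1}2\lambda^2\ge\theta^2/2$. The leading term is therefore at least $3c_*\theta^2\|x\|^2$.

The terms $\theta Hg_i$, grouped by type, give the second term of (11). The remainders give the third. ∎

### C.3 Reformulating the Recursion

Let $p_i\equiv p$, $\omega=\sqrt{\eta Np}$ and $v_r=\eta y_r/\omega$. Then $v_0=0$, and (3) becomes
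$$v_{r+1}=(1-p)v_r+\omega\bar\Phi_r+\xi_r,\qquad x_{r+1}=x_r-\omega v_{r+1},\tag{13}$$
where $\xi_r=\frac\omega{Np}\sum_i(\mathbf 1_{i\in S_r}-p)\Delta_i$. By (4) and (10),
$$\mathbb E_r\xi_r=0,\qquad\mathbb E_r\|\xi_r\|^2\le C\frac{\omega^2b}{Np}\big(\|x_r\|^2+m_r^2\big).\tag{14}$$

For a random sequence $Z$ and $0<\gamma<1$, define
$$\|Z\|_\gamma^2=\sum_{r\ge0}(1-\gamma)^r\,\mathbb E\|Z_r\|^2 .$$
If $Z_{r+1}=(1-p)Z_r+B_r$, then unrolling the recursion and applying Minkowski's inequality give
$$\|Z\|_\gamma\le\gamma^{-1/2}\big(\mathbb E\|Z_0\|^2\big)^{1/2}+\frac2\gamma\|B\|_\gamma.\tag{15}$$
If $Z_0=0$ and $B$ is a martingale difference sequence, orthogonality improves this to $\|Z\|_\gamma\le\gamma^{-1/2}\|B\|_\gamma$.

### C.4 Instability Lemma

**Lemma 5.** *There is an absolute constant $\varepsilon\in(0,1/10)$ with the following property. Put $\gamma=\varepsilon\omega\theta^2$, and suppose that*
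$$\theta\le\varepsilon^2,\qquad b/N\le\theta^4,\qquad\omega\le1,\qquad p\le\varepsilon^3\gamma.\tag{16}$$
*Then $\|x\|_\gamma=\infty$ for every $x_0\ne0$.*

*Proof.* Suppose that $X=\|x\|_\gamma$ is finite. It is positive because $x_0\ne0$. The constants below do not depend on $\varepsilon$, which is chosen last. Recall that $p\le b/N\le\theta^4$.

**Step 1: the stored gradients are small.** For small $\varepsilon$, (10) gives $\|\Phi_i\|^2\le C\|x\|^2+\|g_i\|^2$. Hence $\mathbb E_rm_{r+1}^2\le m_r^2+Cp\|x_r\|^2$. Since $m_0=0$, summation and (14) yield
$$\|m\|_\gamma\le C\sqrt{p/\gamma}\,X\le C\varepsilon X,\qquad\|\xi\|_\gamma^2\le C\frac{\omega^2\theta^4}pX^2.\tag{17}$$
Since $\nabla F(x)=x$, (10) also gives $\|\bar\Phi-x\|_\gamma\le C\theta X$.

**Step 2: the total torque is small.** The norm $\|v\|_\gamma$ is finite because $v_{r+1}=(x_r-x_{r+1})/\omega$. From (13),
$$\omega\,\mathbb E\|v_{r+1}\|^2=(1-p)\mathbb E\langle x_r,v_r\rangle-\mathbb E\langle x_{r+1},v_{r+1}\rangle+\omega\,\mathbb E\langle x_r,\bar\Phi_r\rangle,$$
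$$\omega\,\mathbb E\langle Jx_r,\bar\Phi_r\rangle=\mathbb E\langle Jx_{r+1},v_{r+1}\rangle-(1-p)\mathbb E\langle Jx_r,v_r\rangle.$$
Multiply both identities by $(1-\gamma)^{r+1}$ and sum over $r$, using $v_0=0$. All the series converge absolutely.

The first identity gives $\omega\|v\|_\gamma^2\le(p+\gamma)X\|v\|_\gamma+C\omega X^2$. Since $p+\gamma\le\omega$, we get $\|v\|_\gamma\le CX$. The second identity then gives
$$Q:=\sum_{r\ge0}(1-\gamma)^r\,\mathbb E\langle Jx_r,\bar\Phi_r\rangle\le C\frac{p+\gamma}\omega X^2\le C\varepsilon\theta^2X^2.\tag{18}$$

**Step 3: the trajectory nearly changes sign after half a period.** Write (13) as
$$\binom{x_{r+1}}{v_{r+1}}=A\binom{x_r}{v_r}+\binom{-\omega}{1}\big(\omega(\bar\Phi_r-x_r)-pv_r+\xi_r\big),\qquad A=\begin{pmatrix}1-\omega^2&-\omega\\\omega&1\end{pmatrix}.$$
The matrix $A$ preserves the form $x^2+\omega xv+v^2$, which lies between $\frac12$ and $\frac32$ times the Euclidean form. In this metric, $A$ is a rotation through $\varphi=2\arcsin(\omega/2)\in[\omega,2\omega]$.

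Let $k=\lceil\pi/\varphi\rceil\le5/\omega$. Then $\|A^t\|\le2$ for all $t$, and $\|A^k+I\|\le C\omega$. Since $k\gamma\le1/2$, shifting a sequence forward by at most $k$ rounds at most doubles its squared norm.

Unroll $k$ rounds. Apply Minkowski's inequality to the drift terms and orthogonality to the $\xi_r$:
$$\|x_{\cdot+k}+x\|_\gamma\le C\Big(\omega+\theta+\frac p\omega+\sqrt{\frac{\omega\theta^4}p}\Big)X.$$
By (16),
$$\frac p\gamma\,\omega=\frac p{\varepsilon\theta^2}\le\frac{\theta^2}\varepsilon\le\varepsilon\theta,\qquad\frac p\omega\le\varepsilon\theta,\qquad\frac p\gamma\sqrt{\frac{\omega\theta^4}p}=\theta\sqrt{\frac p{\varepsilon\gamma}}\le\varepsilon\theta.$$
Together with $p/\gamma\le\varepsilon^3$, these bounds give
$$\frac p\gamma\,\|x_{\cdot+k}+x\|_\gamma\le C\varepsilon\theta X.\tag{19}$$

**Step 4: the stored gradients of each type nearly cancel.** Fix a type $j$, held by a fraction $\pi_j$ of the clients. Put $a_r=\nabla f^{(j)}(x_r)$, and define $Z_0=0$ and $Z_{r+1}=(1-p)Z_r+pa_r$.

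By (3), (4), (10) and (17),
$$Y^j_{r+1}=(1-p)Y^j_r+p\pi_ja_r+pe_r+\xi'_r,$$
where $\|e\|_\gamma\le C\theta X$ and $\xi'$ is a martingale difference sequence with $\|\xi'\|_\gamma^2\le Cp\theta^4X^2$. Inequality (15) and its martingale version give
$$\|Y^j-\pi_jZ\|_\gamma\le C\Big(\frac p\gamma\theta+\sqrt{\frac p\gamma}\,\theta^2\Big)X\le C\varepsilon\theta X.$$

To bound $Z$, we bound its difference and its sum with its own shift. First, (15) gives $\|Z\|_\gamma\le CX$. Since $Z_{r+1}-Z_r=p(a_r-Z_r)$,
$$\|Z_{\cdot+k}-Z\|_\gamma\le CkpX\le C\varepsilon\theta X.$$

Second, $Z_{r+k}+Z_r$ satisfies the recursion in (15) with input $p(a_{r+k}+a_r)$ and initial value $Z_k$. The gradient is odd and Lipschitz, so $\|a_{r+k}+a_r\|\le\frac32\|x_{r+k}+x_r\|$. Cauchy–Schwarz gives $\mathbb E\|Z_k\|^2\le Cp^2kX^2$, and
$$p\sqrt{k/\gamma}\le C\frac p\gamma\sqrt{\gamma/\omega}\le C\varepsilon\theta .$$
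Thus (15) and (19) give $\|Z_{\cdot+k}+Z\|_\gamma\le C\varepsilon\theta X$.

The two bounds together give $\|Z\|_\gamma\le C\varepsilon\theta X$, and hence
$$\|Y^j\|_\gamma\le C\varepsilon\theta X.\tag{20}$$

**Step 5: contradiction.** Take expectations in (11) and sum with weights $(1-\gamma)^r$. By Cauchy–Schwarz, (17) and (20),
$$Q\ge(c_*-C\varepsilon)\theta^2X^2 .$$
This contradicts (18) when $\varepsilon$ is a small enough absolute constant. ∎

### C.5 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Set $C_0=\varepsilon^{-18}$ and $\kappa_0=2\varepsilon^{-2}$. The hypotheses force $N\ge8$. Multiply the losses of Section 4.2 by $h=\varepsilon^2L$. They are then $L$-smooth and $(L/\kappa_0)$-strongly convex.

The iterates equal those for the unscaled losses with learning rates $h\eta$ and $h\lambda$. For that run,
$$\theta=\varepsilon^2\delta,\qquad\omega^2=\varepsilon^2\eta LNp .$$
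The hypotheses give $\theta\le\varepsilon^2$, $\theta^4\ge b/N$ and $\omega^2\theta^4\ge\varepsilon^{-8}p^2$. The last inequality is $p\le\varepsilon^3\gamma$.

If $\omega\le1$, Lemma 5 and the root test give $\rho\ge1/(1-\gamma)>1$. If $\omega>1$, use instead the losses $\frac L2\|x\|^2$. In Lemma 3 they have $s\sigma\ge\frac23\eta LNp>4$, so again $\rho>1$. ∎

*Proof of Corollary 1.* Lemma 5 uses the local rule only through (10) and (11). The MIFA map is the average of the maps (2) at $g=0$ with $t=0,\dots,\tau-1$ steps, so (10) holds.

Averaging (12) at $g=0$ replaces the coefficient of $-H^2a$ by
$$\frac{\lambda^2}\tau\sum_{t=0}^{\tau-1}\binom{t+1}2=\frac{\tau^2-1}6\lambda^2\ge\frac{\theta^2}6 .$$
The proof of Lemma 4 had a factor three to spare, so (11) also holds.

Here $b/N=p$ and $\delta\le\eta NL\le2\delta$. Thus $\delta^5\ge C_0p$ implies the hypotheses of Theorem 2, and $\omega\le1$ in its proof. ∎

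## D Proof of the Round Complexity (Theorem 3)

Throughout this section, $\lambda=\eta$.

**(a)** Put $\Gamma=b/N+\zeta^{4/5}+\zeta$, and take $\eta=p/(8NL\Gamma)$. Then
$$\delta=\frac{\zeta}{8\Gamma}\le\frac18\min\{1,\zeta^{1/5}\},\qquad\eta L(8b+256N\delta^4)=\frac p\Gamma\Big(\frac bN+32\delta^4\Big)\le p .$$
Theorem 1 gives $\mathcal T(\eta)\le\max\{18,16\kappa\Gamma\}/p$.

**Preliminary lower bounds.** In both (b) and (c), we have $p_i\equiv p\ge1/N$ and $\zeta\le c_0$. If $\tau\ge2$, we also have $b/N\le\sqrt{c_0}$. We establish three facts for every $\eta>0$.

*(i) $\mathcal T(\eta)\ge1/(4\eta N\mu)$.* This is Lemma 3 with $h=\mu$.

*(ii) $\mathcal T(\eta)\ge1/p$, and $\mathcal T(\eta)=\infty$ if $\tau\ge2$ and $\eta L\ge1$.* If $\tau=1$ or $\eta L<1$, then $s\le p$ in Lemma 3 with $h=L$.

Now let $\tau\ge2$ and $\eta L\ge1$. If $\eta\mu\le1$, the choice $h=1/\eta$ gives $s=0$. If $\eta\mu>1$, the choice $h=L$ has $\eta L>4$ and $|s|\ge p$, so either $s<0$ or $s\sigma\ge Np\,\eta L>4$. In each case $\rho\ge1$.

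*(iii) If $\delta>1/3$, then $\mathcal T(\eta)\ge\kappa/(3\kappa_0p)$.* By (ii), we may assume $\eta L<1$. Put $L'=L/(3\delta)<L$.

If $L'\ge\kappa_0\mu$, apply Theorem 2 with $L'$ in place of $L$. The local horizon is then $1/3$, and $\eta NL'=p/(3\zeta)$. The hypotheses hold when $c_0$ is small enough, so $\mathcal T(\eta)=\infty$.

If $L'<\kappa_0\mu$, then $\delta>\kappa/(3\kappa_0)$. Lemma 3 with $h=L$ has $s\le pe^{-\delta}\le p/\delta$, which proves the claim.

**(b)** By (ii), it suffices to bound $\mathcal T(\eta)$ below by a constant times $\kappa\zeta^{4/5}/p$. By (iii), we may assume $\delta\le1/3$. Write $\eta NL=tp\,\zeta^{-4/5}$, so that $\delta=t\zeta^{1/5}$.

If $t\le C_0$, then (i) gives $\mathcal T(\eta)\ge\kappa\zeta^{4/5}/(4C_0p)$. If $t>C_0$, then
$$\delta^4\ge C_0\zeta^{4/5}\ge C_0\frac bN,\qquad\eta NL\delta^4=t^5p\ge C_0p,$$
and Theorem 2 gives $\mathcal T(\eta)=\infty$.

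**(c)** Here $b=1$, $p=1/N$ and $\zeta=(\tau-1)/N^2$. Part (a) gives the upper bound, and (b) gives the lower bound for $\tau-1\ge N^{3/4}$. For smaller $\tau$, we must show that $\mathcal T(\eta)=\Omega(N+\kappa)$.

By (ii), we may assume $\kappa\ge N$. By (i) and (iii), we may also assume $\eta NL>6$ and $\delta\le1/3$. Take $d=1$, $f_1=\frac L2x^2$, and $f_i=0$ for $i>1$. Assumptions 2–3 hold because $L/N\ge\mu$.

Observe $x_r$ only at the rounds in which client 1 is drawn. The gaps between these rounds are independent with mean $N$. So the means of the observed values satisfy (8) with $s=(1-\eta L)^n\ge2/3$ and $\sigma=\eta NL>6$. Since $s\sigma>4$, these means are unbounded for $x_0\ne0$. Hence $\sum_r\mathbb E\,x_r^2=\infty$, and $\mathcal T(\eta)=\infty$. ∎
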